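\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dpp}{d_{\mathrm{PPS}}}
\newcommand{\comp}{\mathbin{\diamondsuit}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\title{Error bounds without constraint qualifications:\\
a short elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

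\begin{document}
\maketitle

\begin{abstract}
Louren\c{c}o proved that feasibility problems over amenable cones satisfy an
error bound given by a composition of facial residual functions, and deduced a
H\"olderian error bound for symmetric cones. We give short proofs of both
theorems, with the full dependence on the norm of the test point. In each case
we reduce the main estimate to bounding the distance to a linear subspace, which
only requires compactness of the unit sphere. The proof of the general theorem
uses no amenability, no duality and no earlier error bound, not even Hoffman's
Lemma. For symmetric cones, the identity $u^2-v^2=(u-v)\circ(u+v)$ takes the
place of Peirce decompositions and Schur complements.

\medskip
\noindent\textbf{Keywords:} error bounds, facial residual functions, facial
reduction, amenable cones, symmetric cones.
\end{abstract}

\section{Introduction}
Let $\K$ be a closed convex cone in a finite dimensional Euclidean space $\E$,
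let $\Lc\subseteq\E$ be a subspace and let $a\in\E$. We consider the problem
\begin{equation}\label{eq:feas}\tag{Feas}
\text{find}\quad x\in(\Lc+a)\cap\K,
\end{equation}
abbreviated as $(\K,\Lc,a)$. An \emph{error bound} estimates the distance from a
point $x$ to the solution set in terms of $\dist(x,\K)$ and $\dist(x,\Lc+a)$.

For polyhedral $\K$, Hoffman's Lemma \cite{Hof52} provides a linear estimate.
For the positive semidefinite cone this can fail. Sturm \cite{Stu00} showed
that, on bounded sets, a point within $\epsilon\le1$ of both $\K$ and $\Lc+a$ is
within $O(\epsilon^{2^{-k}})$ of their intersection, where $k$ counts facial
reduction steps.

Louren\c{c}o \cite{Lou21} extended this result to a general framework. His main
theorem \cite[Theorem~23]{Lou21} says that if $\K$ is pointed and
\emph{amenable}, then every such point $x\in\spn\K$ satisfies
\begin{equation}\label{eq:intro}
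\dist(x,(\Lc+a)\cap\K)\le
\kappa(1+\norm{x})\bigl(\epsilon+\varphi(\epsilon,\norm{x})\bigr),
\end{equation}
with no restriction on the size of $x$ or $\epsilon$. Here $\varphi$ is a
composition of \emph{facial residual functions}, one for each facial reduction
step. The proof combines amenability, Hoffman's Lemma and Renegar's generalized
eigenvalue function. The principal application \cite[Theorem~37]{Lou21} is a
H\"olderian bound for all symmetric cones. It rests on the longest argument of
that paper \cite[Theorem~35]{Lou21}, which uses the classification of faces by
idempotents, niceness, two nested Peirce decompositions and a Jordan algebraic
Schur complement.

The closest later work is by Lindstrom, Louren\c{c}o and Pong
\cite[Theorem~3.8]{LLP23}, who showed that amenability can be avoided by using
one-step facial residual functions. Their last step is supplied by a theorem of
Bauschke, Borwein and Li \cite[Corollary~3]{BBL99}, and the factor
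$\kappa(1+\norm{x})$ in \eqref{eq:intro} becomes an unspecified constant for
each bounded set. For symmetric cones they quote \cite[Theorem~35]{Lou21}.
Estimates with explicit constants were obtained for particular cones by Ding and
Udell \cite{DU20} and by Nishijima, Li and Louren\c{c}o \cite{NLL26}. See also
the quadratic facial violation property of Ding, Lu and Yang \cite{DLY26}.

\subsection{The contributions of this paper}
Our contribution is a simpler route to the theorems of \cite{Lou21}. A
nonnegative homogeneous function that is constant along a subspace, and vanishes
only there, controls the distance to that subspace (Lemma~\ref{lem:sphere}). We
show that both difficult steps reduce to this observation.
\begin{enumerate}
\item We prove \eqref{eq:intro} from the definitions, for every closed convex
cone (Proposition~\ref{prop:pps} and Theorem~\ref{thm:main}). The idea is to
describe the last face in the facial reduction chain with as few linear
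inequalities as possible. The remaining inequalities then cut out a
\emph{subspace} of $\Lc$, so Hoffman's Lemma is not needed.
\item We prove the H\"olderian bound for symmetric cones
(Proposition~\ref{prop:root} and Theorem~\ref{thm:sym}). The square roots of the
elements of a face form a \emph{subspace}, on which a reducing direction acts as
a positive semidefinite quadratic form. No structure theory of Jordan algebras
is used.
\end{enumerate}

Several ingredients are borrowed. The induction along a chain of faces is that
of \cite{Stu00,Lou21}. Restoring feasibility by averaging with an interior point
goes back to Robinson \cite{Rob75} and is also the final move in
\cite[Proposition~19]{Lou21}. Separating the inequalities that are always tight
from the others is classical; Pe\~na \cite{Pen23} uses it to bound Hoffman
constants, and Yi, Li and Pong \cite{YLP26} use it for convex inequality
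systems. The subspace attached to a face in Lemma~\ref{lem:face} is familiar
from the theory of sums of squares. Finally, for matrices,
Proposition~\ref{prop:root} is a close relative of Winter's gentle measurement
lemma \cite{Win99}, whose proof by Ogawa and Nagaoka \cite{ON07} also passes to
a square root.

Sections~\ref{sec:prel} and~\ref{sec:frf} contain the definitions and
Lemma~\ref{lem:sphere}. The error bounds are proved in Section~\ref{sec:err},
and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

\subsection{Basic definitions}
We write $\ri C$, $\spn C$ and $C^\perp$ for the relative interior, linear span
and orthogonal complement of a convex set $C$. Throughout, $\K$ is a closed
convex cone, not necessarily pointed. A \emph{face} of $\K$ is a convex cone
$\F\subseteq\K$ such that $x,y\in\K$ and $x+y\in\F$ imply $x,y\in\F$. Faces are
closed. The dual cone of $\F$ is
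$\F^*=\{z\in\E\mid\ip{x}{z}\ge0\ \forall x\in\F\}$. Since $0\in\F$, the
projection $y$ of a point $x$ onto $\F$ satisfies
\begin{equation}\label{eq:proj}
\norm{y}\le\norm{x},\qquad\norm{x-y}\le\norm{x}.
\end{equation}

\subsection{Distance to a subspace}
\begin{lemma}\label{lem:sphere}
Let $W$ be a subspace of a finite dimensional Euclidean space $V$. Let
$f:V\to\R_+$ be continuous and positive outside $W$, with $f(tv)=tf(v)$ and
$f(v+w)=f(v)$ for all $t\ge0$, $v\in V$, $w\in W$. Then there is $h>0$ such that
$\dist(v,W)\le hf(v)$ for all $v\in V$.
\end{lemma}
\begin{proof}
We may assume $W\neq V$. Let $1/h>0$ be the minimum of $f$ on the unit sphere of
$W^\perp$. If $v'$ is the component of $v$ in $W^\perp$, then
$\dist(v,W)=\norm{v'}\le hf(v')=hf(v)$.
\end{proof}

\subsection{Constraint qualifications}
Let $\F$ be a closed convex cone. The problem $(\F,\Lc,a)$ satisfies the
\emph{partial polyhedral Slater's (PPS) condition} \cite{LMT18,Lou21} if
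$\F=\F^1\times\F^2\subseteq\E^1\times\E^2$, where $\F^2$ is polyhedral and
$\Lc+a$ meets $(\ri\F^1)\times\F^2$. Either factor may be absent, so this covers
Slater's condition and feasible polyhedral problems.

We use the condition only through the following consequence, obtained by taking
$\G=\F^1\times\E^2$. There are a closed convex cone $\G$ and vectors
$b_1,\dots,b_m$, with $m\ge0$, such that
\begin{equation}\label{eq:rep}
\F=\{x\in\G\mid\ip{x}{b_j}\ge0,\ j=1,\dots,m\},\qquad
\F\cap(\Lc+a)\cap\ri\G\neq\emptyset.
\end{equation}

\subsection{Facial reduction}
\begin{definition}
A \emph{reducing chain} for $(\K,\Lc,a)$ consists of faces
$\F_\ell\subsetneq\dots\subsetneq\F_1=\K$ and vectors $z_1,\dots,z_{\ell-1}$
such that $(\F_\ell,\Lc,a)$ satisfies the PPS condition and
\[
z_i\in\F_i^*\cap\Lc^\perp\cap\{a\}^\perp,\qquad
\F_{i+1}=\F_i\cap\{z_i\}^\perp,\qquad i=1,\dots,\ell-1.
\]
The least possible value of $\ell-1$ is denoted by $\dpp(\Lc,a)$.
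\end{definition}
Every feasible problem has a reducing chain \cite{BW81}.\footnote{For
completeness: if $\Lc+a$ meets $\F_i$ but not $\ri\F_i$, then some hyperplane
separates the two sets without containing $\F_i$ \cite[Theorem~20.2]{Roc70}. It
passes through a common point of the two sets, hence contains $\Lc+a$ and the
origin. Its normal serves as $z_i$, and $\dim\F_{i+1}<\dim\F_i$, so the process
stops.} Because each $z_i$ is orthogonal to $\Lc+a$, we have
\begin{equation}\label{eq:chain}
(\Lc+a)\cap\F_\ell=(\Lc+a)\cap\K,\qquad
\ip{x}{z_i}\le\norm{z_i}\dist(x,\Lc+a)\quad\forall x\in\E.
\end{equation}

\section{Amenable cones and facial residual functions}\label{sec:frf}
The notions in this section come from \cite{Lou21}. The cone $\K$ is
\emph{amenable} if each face $\F$ admits $\kappa>0$ with
$\dist(x,\F)\le\kappa\dist(x,\K)$ for all $x\in\spn\F$. We will never assume
this property.

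\begin{definition}\label{def:frf}
Let $\F$ be a face of $\K$ and let $z\in\F^*$. A \emph{facial residual function}
for $\F$ and $z$ is a function $\psi:\R_+\times\R_+\to\R_+$, nondecreasing in
each argument and with $\psi(0,\cdot)=0$, such that for $x\in\spn\K$ the
inequalities
\[
\dist(x,\K)\le\epsilon,\qquad\ip{x}{z}\le\epsilon,\qquad
\dist(x,\spn\F)\le\epsilon
\]
imply $\dist(x,\F\cap\{z\}^\perp)\le\psi(\epsilon,\norm{x})$.
\end{definition}

A \emph{positive rescaling} of $\psi$ is a function
$(s,t)\mapsto M_3\psi(M_1s,M_2t)$ with $M_1,M_2,M_3>0$. Functions are composed
by the rule
\[
(f\comp g)(s,t)=f(s+g(s,t),t),
\]
and longer compositions are bracketed from the right.

\section{Error bounds}\label{sec:err}
We begin with the last face of the chain.

\begin{proposition}[Error bound under the PPS condition]\label{prop:pps}
Suppose that $(\F,\Lc,a)$ satisfies the PPS condition, and let
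$C=(\Lc+a)\cap\F$. There is $\kappa>0$ such that
\[
\dist(x,C)\le\kappa(1+\norm{x})\bigl(\dist(x,\F)+\dist(x,\Lc+a)\bigr)
\qquad\forall x\in\E.
\]
\end{proposition}
\begin{proof}
Choose a description \eqref{eq:rep} with $m$ as small as possible. Then
\begin{equation}\label{eq:tight}
\ip{p}{b_j}=0\quad\text{for all $p\in C\cap\ri\G$ and all $j$}.
\end{equation}
Indeed, if $\ip{p}{b_j}>0$, then $p$ is also in the relative interior of
$\{x\in\G\mid\ip{x}{b_j}\ge0\}$, and using this cone in place of $\G$ saves one
inequality.

Fix $d\in C\cap\ri\G$ and $r>0$ such that $d+v\in\G$ whenever $v\in\spn\G$ and
$\norm{v}\le r$. Put
\[
T=\{v\in\spn\G\mid\ip{v}{b_j}\ge0,\ j=1,\dots,m\},\qquad W=T\cap\Lc.
\]
Then $\F=\G\cap T$ and $\Lc+d=\Lc+a$, and \eqref{eq:tight} gives $T+d=T$. If
$v\in W$, then $d+sv\in C\cap\ri\G$ for small $s>0$, so \eqref{eq:tight} gives
$\ip{v}{b_j}=0$ for all $j$ and thus $-v\in W$. Hence the convex cone $W$ is a
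subspace. Translation by an element of $W$ preserves $T$ and $\Lc$, so
Lemma~\ref{lem:sphere} applies to $f=\dist(\cdot,T)+\dist(\cdot,\Lc)$. Let $h$
be the resulting constant.

Now let $x\notin C$ and $\delta=\dist(x,\F)+\dist(x,\Lc+a)>0$. Since
$f(x-d)=\dist(x,T)+\dist(x,\Lc+a)\le\delta$, there is $y\in d+W$ with
$\norm{x-y}\le h\delta$. Let $g$ be the projection of $x$ onto $\F$ and let
$t=(h+1)\delta/r$. Then $y-g\in\spn\G$ and $\norm{y-g}\le tr$, so
\[
y+td=g+t\Bigl(d+\frac{y-g}{t}\Bigr)\in\G.
\]
The point $p=(y+td)/(1+t)$ therefore lies both in $\G$ and in
$d+W=T\cap(\Lc+a)$. That is, $p\in C$, and
\[
\dist(x,C)\le\norm{x-p}\le\norm{x-y}+t\norm{x-d}
\le\Bigl(h+\frac{h+1}{r}\bigl(\norm{x}+\norm{d}\bigr)\Bigr)\delta.\qedhere
\]
\end{proof}

The next result is \cite[Theorem~23]{Lou21}, without the hypotheses that $\K$ be
pointed and amenable, and with the rescaling made explicit.

\begin{theorem}[Error bound for closed convex cones]\label{thm:main}
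Let $\F_\ell\subsetneq\dots\subsetneq\F_1=\K$ and $z_1,\dots,z_{\ell-1}$ be a
reducing chain for $(\K,\Lc,a)$, and let $\psi_i$ be a facial residual function
for $\F_i$ and $z_i$. Put
\[
M=\max\{1,\norm{z_1},\dots,\norm{z_{\ell-1}}\},\qquad
\tilde\psi_i(s,t)=\psi_i(Ms,t).
\]
Let $\varphi=\tilde\psi_{\ell-1}\comp\cdots\comp\tilde\psi_1$ if $\ell\ge2$, and
$\varphi(s,t)=s$ if $\ell=1$. There is $\kappa>0$, depending only on
$\F_\ell,\Lc,a$, such that every $x\in\spn\K$ with $\dist(x,\K)\le\epsilon$ and
$\dist(x,\Lc+a)\le\epsilon$ satisfies
\[
\dist(x,(\Lc+a)\cap\K)\le
\kappa(1+\norm{x})\bigl(\epsilon+\varphi(\epsilon,\norm{x})\bigr).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:chain} and Proposition~\ref{prop:pps}, it is enough to show that
$\dist(x,\F_\ell)\le\varphi(\epsilon,\norm{x})$. For $\ell=1$ this is a
hypothesis. For $\ell\ge2$, let $s_1=0$ and
$s_{i+1}=\tilde\psi_i(\epsilon+s_i,\norm{x})$, so that
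$s_\ell=\varphi(\epsilon,\norm{x})$. Suppose that $\dist(x,\spn\F_i)\le s_i$, as
is true for $i=1$. By \eqref{eq:chain}, the three quantities $\dist(x,\K)$,
$\ip{x}{z_i}$ and $\dist(x,\spn\F_i)$ are at most $M(\epsilon+s_i)$.
Definition~\ref{def:frf} then gives
$\dist(x,\spn\F_{i+1})\le\dist(x,\F_{i+1})\le s_{i+1}$, and the claim follows by
induction.
\end{proof}

\begin{remark}
The same argument gives \cite[Theorem~3.8]{LLP23}, together with the factor
$1+\norm{x}$. There $\psi_i$ is a \emph{one-step} facial residual function,
meaning that Definition~\ref{def:frf} holds with $\F_i$ in place of $\K$. If
$\dist(x,\F_i)\le\epsilon+s_i$, then the projection $y$ of $x$ onto $\F_i$ has
$\ip{y}{z_i}\le2M(\epsilon+s_i)$ and $\norm{y}\le\norm{x}$. Applying the
definition to $y$, the induction goes through for all $x\in\E$ with
$\tilde\psi_i(s,t)=s+\psi_i(2Ms,t)$.
\end{remark}

\subsection{Error bounds for symmetric cones}\label{sec:sym}
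A symmetric cone is the set of squares of a Euclidean Jordan algebra
$(\E,\circ)$, see \cite[Chapter~III]{FK94}. The product is bilinear and
commutative, and $u\circ u\neq0$ for $u\neq0$. The error bound needs nothing
more, so we work under the following assumption, which symmetric cones satisfy
with $\U=\E$.

\begin{assumption}\label{ass:sq}
In Section~\ref{sec:sym}, the closed convex cone $\K$ equals
$\{u^2\mid u\in\U\}$. Here $\U$ is a finite dimensional Euclidean space,
$\circ:\U\times\U\to\E$ is a symmetric bilinear map, and $u^2=u\circ u$ is
nonzero for $u\neq0$.
\end{assumption}

By bilinearity, and by Lemma~\ref{lem:sphere} with $f(u)=\norm{u^2}^{1/2}$ and
$W=\{0\}$, there is $\beta>0$ such that
\begin{equation}\label{eq:beta}
\norm{u\circ v}\le\beta\norm{u}\norm{v},\qquad
\norm{u}\le\beta\norm{u^2}^{1/2}\qquad\forall u,v\in\U.
\end{equation}

\subsubsection{Faces and square roots}
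\begin{lemma}\label{lem:face}
If $\F$ is a face of $\K$, then $N_\F=\{u\in\U\mid u^2\in\F\}$ is a subspace.
\end{lemma}
\begin{proof}
The set $N_\F$ contains $0$ and is closed under scalar multiplication. If
$u,v\in N_\F$, then $(u+v)^2+(u-v)^2=2u^2+2v^2\in\F$. Both terms on the left lie
in $\K$, so $(u+v)^2\in\F$.
\end{proof}

\subsubsection{Facial residual functions and amenability}
\begin{proposition}[One facial reduction step]\label{prop:root}
Let $\F$ be a face of $\K$ and let $z\in\F^*$. There is $\kappa>0$ such that
every $x\in\E$ with $\dist(x,\F)\le\epsilon$ and $\ip{x}{z}\le\epsilon$
satisfies
\[
\dist(x,\F\cap\{z\}^\perp)\le\kappa\sqrt{\epsilon\norm{x}}.
\]
\end{proposition}
\begin{proof}
The quadratic form $q(u)=\ip{u^2}{z}$ is positive semidefinite on the subspace
$N_\F$. Let $W\subseteq N_\F$ be its kernel. Lemma~\ref{lem:sphere} gives $h>0$
such that $\dist(u,W)\le h\sqrt{q(u)}$ for all $u\in N_\F$.

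Write the projection of $x$ onto $\F$ as $u^2$, with $u\in N_\F$. By
\eqref{eq:proj} and \eqref{eq:beta},
\[
\norm{x-u^2}\le\min\{\epsilon,\norm{x}\}\le\sqrt{\epsilon\norm{x}},\qquad
\norm{u}\le\beta\sqrt{\norm{x}},\qquad q(u)\le(1+\norm{z})\epsilon.
\]
Let $v$ be the orthogonal projection of $u$ onto $W$. Then
$v^2\in\F\cap\{z\}^\perp$ and $\norm{v}\le\norm{u}$, so
\[
\norm{u^2-v^2}=\norm{(u-v)\circ(u+v)}\le2\beta\norm{u}\dist(u,W)
\le2\beta^2h\sqrt{(1+\norm{z})\epsilon\norm{x}}.
\]
The triangle inequality gives the result with
$\kappa=1+2\beta^2h\sqrt{1+\norm{z}}$.
\end{proof}

Proposition~\ref{prop:root} is all that the H\"olderian bound requires. We also
record that it yields \cite[Theorem~35]{Lou21}, and that Lemma~\ref{lem:face}
yields amenability. Only here do we use two further facts about a Euclidean
Jordan algebra with the trace inner product
\cite[Theorems~III.1.2 and~III.2.1]{FK94}. First, $\K^*=\K$. Second, every
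element can be written as $\sum_i\lambda_ic_i$ with nonzero reals $\lambda_i$
and nonzero elements $c_i=c_i^2$ such that $c_i\circ c_j=0$ and
$\ip{c_i}{c_j}=0$ for $i\ne j$.

\begin{proposition}\label{prop:frf}
Let $\K$ be a symmetric cone, with the trace inner product on $\E$, and let $\F$
be a face of $\K$. Then $\dist(x,\F)=\dist(x,\K)$ for all $x\in\spn\F$.
Moreover, for each $z\in\F^*$ there is $\kappa>0$ such that
$\psi(s,t)=\kappa\sqrt{st}$, and hence also $\kappa s+\kappa\sqrt{st}$, is a
facial residual function for $\F$ and $z$.
\end{proposition}
\begin{proof}
Let $x=\sum_i\lambda_ic_i$ as above. Since $x^2=\sum_i\lambda_i^2c_i$ and $\F$
is a face, $x\in N_\F$ if and only if every $c_i$ lies in $\F$. This holds when
$x\in\F$, because then $\lambda_i=\ip{x}{c_i}/\norm{c_i}^2>0$. By
Lemma~\ref{lem:face} it holds for all $x\in\spn\F$. For such $x$, we get
$x_+=\sum_{\lambda_i>0}\lambda_ic_i\in\F$, while $x_-=x_+-x$ lies in $\K$ and is
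orthogonal to $x_+$. For every $w\in\K$,
\[
\norm{x-w}^2=\norm{x_+-w}^2+\norm{x_-}^2+2\ip{w}{x_-}\ge\norm{x-x_+}^2,
\]
which proves the first assertion. If now $x$ is within $\epsilon$ of both $\K$
and $\spn\F$, then its projection onto $\spn\F$ is within $2\epsilon$ of $\K$,
hence of $\F$. So $\dist(x,\F)\le3\epsilon$ and Proposition~\ref{prop:root}
applies.
\end{proof}

\subsubsection{H\"olderian error bounds}
\begin{theorem}[Error bound for symmetric cones]\label{thm:sym}
Let $\K$ be a symmetric cone, or any cone satisfying Assumption~\ref{ass:sq}.
Suppose that $(\K,\Lc,a)$ is feasible and let $k=\dpp(\Lc,a)$. There is
$\kappa>0$ such that every $x\in\E$ with $\dist(x,\K)\le\epsilon$ and
$\dist(x,\Lc+a)\le\epsilon$ satisfies
\[
\dist(x,(\Lc+a)\cap\K)\le
\kappa(1+\norm{x})\bigl(\epsilon+\epsilon^{2^{-k}}\norm{x}^{1-2^{-k}}\bigr),
\]
where $0^0=1$.
\end{theorem}
\begin{proof}
Take a reducing chain with $\ell=k+1$, and let $\kappa_i$ be the constant of
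Proposition~\ref{prop:root} for $\F_i$ and $z_i$. Put
$\theta_0=\min\{\epsilon,\norm{x}\}$ and $\theta_i=\sqrt{\theta_{i-1}\norm{x}}$.
This sequence is nondecreasing and
$\theta_k\le\epsilon^{2^{-k}}\norm{x}^{1-2^{-k}}$. By \eqref{eq:proj},
\eqref{eq:chain} and the Cauchy--Schwarz inequality,
\[
\dist(x,\F_1)\le\theta_0,\qquad
\ip{x}{z_i}\le\norm{z_i}\theta_0\le\norm{z_i}\theta_{i-1}.
\]
Applying Proposition~\ref{prop:root} for $i=1,\dots,k$ gives
$\dist(x,\F_{i+1})\le\gamma_i\theta_i$, where $\gamma_0=1$ and
$\gamma_i=\kappa_i\max\{\gamma_{i-1},\norm{z_i}\}^{1/2}$. It remains to use
\eqref{eq:chain} and Proposition~\ref{prop:pps} with $\F=\F_{k+1}$.
\end{proof}

The bound in \cite[Theorem~37]{Lou21} has
$\sum_{j=0}^{k}\epsilon^{2^{-j}}\norm{x}^{1-2^{-j}}$ as its last factor. Our two
terms are those with $j=0$ and $j=k$, so Theorem~\ref{thm:sym} implies it. For
$\epsilon\le1$ and $\norm{x}\le\rho$, the right-hand side is at most
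$\kappa_\rho\epsilon^{2^{-k}}$, which is the form given in
\cite[Proposition~38]{Lou21}. As there, the hypothesis $\dist(x,\K)\le\epsilon$
may be replaced by $\lambda_{\min}(x)\ge-\epsilon$, since the latter says that
$x+\epsilon e\in\K$ for the identity element $e$.

\begin{remark}
Assumption~\ref{ass:sq} also covers the cone of sums of squares of polynomials
from a finite dimensional space $P$. Take $\U=P^n$ with $n=\dim P$ and
$u\circ v=\sum_{j=1}^nu_jv_j$. Diagonalizing a Gram matrix shows that $n$
squares suffice, and \eqref{eq:beta} shows that the cone is closed. Thus
Theorem~\ref{thm:sym} holds for these cones as well.
\end{remark}

\section{Conclusion and open problems}\label{sec:conc}
Both error bounds of \cite{Lou21} come down to Lemma~\ref{lem:sphere} once the
right subspace is found. For the last face of the chain, it is the set of
directions in $\Lc\cap\spn\G$ that respect a minimal list of inequalities. For a
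reduction step in a symmetric cone, it is the set of square roots of the next
face. We end with two questions.
\begin{enumerate}
\item Our constants come from minima over spheres. Can they be estimated well
enough to carry the explicit semidefinite bounds of \cite{NLL26} over to all
cones satisfying Assumption~\ref{ass:sq}?
\item Facial residual functions need not be of square root type, as the
exponential cone shows \cite{LLP23}. Do other parametrizations play the role of
$u\mapsto u^2$ for such cones?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BBL99} H.~H. Bauschke, J.~M. Borwein and W.~Li. Strong conical hull
intersection property, bounded linear regularity, Jameson's property (G), and
error bounds in convex optimization. \emph{Math. Program.} 86:135--160, 1999.

\bibitem{BW81} J.~M. Borwein and H.~Wolkowicz. Regularizing the abstract convex
program. \emph{J. Math. Anal. Appl.} 83:495--530, 1981.

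\bibitem{DLY26} L.~Ding, H.~Lu and J.~Yang. On the local linear convergence of
operator splitting methods for conic programming. arXiv:2608.16054, 2026.

\bibitem{DU20} L.~Ding and M.~Udell. A strict complementarity approach to error
bound and sensitivity of solution of conic programs. arXiv:2012.00183, 2020.

\bibitem{FK94} J.~Faraut and A.~Kor\'anyi. \emph{Analysis on Symmetric Cones}.
Clarendon Press, Oxford, 1994.

\bibitem{Hof52} A.~J. Hoffman. On approximate solutions of systems of linear
inequalities. \emph{J. Res. Nat. Bur. Standards} 49:263--265, 1952.

\bibitem{LLP23} S.~B. Lindstrom, B.~F. Louren\c{c}o and T.~K. Pong. Error
bounds, facial residual functions and applications to the exponential cone.
\emph{Math. Program.} 200:229--278, 2023. arXiv:2010.16391.

\bibitem{Lou21} B.~F. Louren\c{c}o. Amenable cones: error bounds without
constraint qualifications. \emph{Math. Program.} 186:1--48, 2021.
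arXiv:1712.06221. Numbering follows the revision of August 2019.

\bibitem{LMT18} B.~F. Louren\c{c}o, M.~Muramatsu and T.~Tsuchiya. Facial
reduction and partial polyhedrality. \emph{SIAM J. Optim.} 28:2304--2326, 2018.

\bibitem{NLL26} M.~Nishijima, G.~Li and B.~F. Louren\c{c}o. Radial-type error
bounds for semidefinite feasibility problems without strict feasibility:
qualitative estimates and asymptotic tightness. arXiv:2608.09013, 2026.

\bibitem{ON07} T.~Ogawa and H.~Nagaoka. Making good codes for classical-quantum
channel coding via quantum hypothesis testing. \emph{IEEE Trans. Inform. Theory}
53:2261--2266, 2007.

\bibitem{Pen23} J.~Pe\~na. An easily computable upper bound on the Hoffman
constant for homogeneous inequality systems. arXiv:2302.02193, 2023.

\bibitem{Rob75} S.~M. Robinson. An application of error bounds for convex
programming in a linear space. \emph{SIAM J. Control} 13:271--273, 1975.

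\bibitem{Roc70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University
Press, 1970.

\bibitem{Stu00} J.~F. Sturm. Error bounds for linear matrix inequalities.
\emph{SIAM J. Optim.} 10:1228--1248, 2000.

\bibitem{Win99} A.~Winter. Coding theorem and strong converse for quantum
channels. \emph{IEEE Trans. Inform. Theory} 45:2481--2485, 1999.

\bibitem{YLP26} M.~Yi, G.~Li and T.~K. Pong. Error bound for convex inequality
systems via error-bound residual functions. arXiv:2612.36997, 2026.
\end{thebibliography}
\end{document}
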